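\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\innerp}[1]{\left\langle #1 \right\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Communication Optimality\\ of Distributed Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed Frank-Wolfe (dFW) algorithm of Bellet, Liang, Bagheri Garakani, Balcan and Sha finds an $\epsilon$-approximate sparse combination of $d$-dimensional atoms with $O(d/\epsilon)$ communication on a fixed network. Its authors proved that no deterministic algorithm does better. We give a simpler proof of this lower bound. We write a word into the atoms of each node, one letter per atom, and observe that an algorithm with little communication would compress these words. The argument needs no count of orthonormal systems and no external result, and it uses only one side of the original precision assumption. It also covers dimensions $d\geq 1/(6\epsilon)$, where the original proof takes $d=1/(6\epsilon)$.
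\end{abstract}

\section{Introduction}

When a training set is stored on several machines ({\it nodes}), the cost of learning from it is often dominated by the messages they exchange. Sparse models are attractive in this situation, since only the few features or examples ({\it atoms}) that enter the model have to travel. Formally, the atoms are the columns of a matrix $\mat{A}=[\vct{a}_1\dots\vct{a}_n]\in\mathbb{R}^{d\times n}$, each column is stored on one node, and the task is to solve
\begin{equation}
\label{eq:problem}
\min_{\vct{\alpha}\in\mathcal{D}} \quad f(\vct{\alpha})=g(\mat{A}\vct{\alpha})
\end{equation}
up to an additive error $\epsilon$. Here $g$ is convex and continuously differentiable, and $\mathcal{D}$ is an $\ell_1$ ball or the unit simplex $\Delta_n$.

\citet{Bellet2015} introduced the distributed Frank-Wolfe (dFW) algorithm for this problem and showed that it communicates $O(d/\epsilon)$ numbers on a fixed network. Their main theoretical result (their Theorem~3) is a matching lower bound of $\Omega(\frac{d}{\epsilon}\log\kappa-d\log d)$ bits, where the constant $\kappa>1$ measures the precision of the number format. To prove it, they estimate from both sides the number of near-orthonormal systems of a given size and dimension. One such number counts the inputs, another bounds how many inputs can share an output, and the theorem comes from the asymptotics of their quotient.

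In this paper, we keep their hard problem and replace this enumeration by a single encoding. A word of length $n/4$ dictates the first $n/4$ atoms of a node. An accurate solution omits fewer than $n/6$ atoms, so the node that learns the solution needs fewer than $n/6$ further letters, and a few pointers, to read the whole word of the other node. The remaining $n/12$ letters, of about $\frac d4\log\kappa$ bits each, must be paid for by communication.

This proves the theorem in full, with explicit constants. At no extra cost, it lets $d$ grow while $\epsilon$ is fixed, and it lets the node that learns the solution depend on the input. Moreover, the part of the precision assumption that it uses can be proved for ordinary fixed-point numbers.

\paragraph{Outline} Section~\ref{sec:dfw} recalls dFW and its upper bound. Section~\ref{sec:theory} contains the complete proof of the lower bound and depends on no other section. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclu}. The appendices prove the upper bound and some extensions.

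\paragraph{Notations} We write $[q]=\{1,\dots,q\}$ and let $\vct{e}^j$ be the $j^{\text{th}}$ standard basis vector. Logarithms are in base 2. Finite sets of vectors are always listed in lexicographic order.

\section{Distributed Frank-Wolfe (dFW) Algorithm}
\label{sec:dfw}

Let $\mathcal{D}=\{\vct{\alpha}:\|\vct{\alpha}\|_1\leq\beta\}$, and let the atoms be divided among $N$ nodes. The dFW algorithm runs the method of \citet{Frank1956} from $\vct{\alpha}^{(0)}=\vct{0}$. Round $k=0,1,\dots$ has three steps, with ties broken by a fixed rule.
\begin{enumerate}[noitemsep]
\item Each node computes $\nabla f(\vct{\alpha}^{(k)})_j$ for its own atoms $j$. It broadcasts the entry of largest magnitude and its share of the sum $\innerp{\vct{\alpha}^{(k)},\nabla f(\vct{\alpha}^{(k)})}$.
\item The owner of the entry of largest magnitude overall broadcasts its index $j$ and the atom $\vct{a}_j$. This defines $\vct{s}^{(k)}=-\beta\sgn(\nabla f(\vct{\alpha}^{(k)})_j)\,\vct{e}^j$.
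\item The nodes stop if $G_k=\innerp{\vct{\alpha}^{(k)}-\vct{s}^{(k)},\nabla f(\vct{\alpha}^{(k)})}\leq\epsilon$. Otherwise they set $\vct{\alpha}^{(k+1)}=(1-\gamma)\vct{\alpha}^{(k)}+\gamma\vct{s}^{(k)}$, using $\gamma=\frac{2}{k+2}$ or exact line-search.
\end{enumerate}
As usual, $f$ is assumed to have a finite curvature constant $C_f$, meaning that
\begin{equation}
\label{eq:curv}
f(\vct{\alpha}+\gamma(\vct{s}-\vct{\alpha}))\leq f(\vct{\alpha})+\gamma\innerp{\vct{s}-\vct{\alpha},\nabla f(\vct{\alpha})}+\tfrac{1}{2}\gamma^2C_f
\qquad(\vct{\alpha},\vct{s}\in\mathcal{D},\ 0\leq\gamma\leq1).
\end{equation}

\begin{thm}[{\citealp[Theorem~2]{Bellet2015}}]
\label{thm:dfw}
Suppose that broadcasting one number costs at most $B$. Then dFW stops within $O(1/\epsilon)$ rounds, at a total cost of $O((Bd+NB)/\epsilon)$. The nodes then share an $\epsilon$-approximate solution and the $O(1/\epsilon)$ atoms in its support.
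\end{thm}

Appendix~\ref{app:dfw} gives a direct proof.

\section{Theoretical Analysis: Lower Bound on Communication Cost}
\label{sec:theory}

We first check that an accurate solution of the hard problem omits few atoms. We then turn any algorithm that finds such a solution into a code for words.

\subsection{Setup}

Let $n=\frac{1}{6\epsilon}$ be a multiple of 4, let $d\geq n$ be even, and put $\delta=\frac{\epsilon}{4d^2}$. The setting of \citet{Bellet2015} is the case $d=n$.

Atoms are stored with bounded precision, so they come from a finite set of representable vectors. Call a sequence $\vct{u}_1,\dots,\vct{u}_j$ of representable vectors \emph{near-orthonormal} if $|\vct{u}_i^\top\vct{u}_i-1|\leq\delta$ for all $i$ and $|\vct{u}_i^\top\vct{u}_l|\leq\delta$ for all $i\neq l$. There are two nodes. Node $v_1$ holds a matrix $\mat{A}_1$ with $n/2$ near-orthonormal columns supported on the first half of the $d$ coordinates, and $v_2$ holds such a matrix $\mat{A}_2$ for the second half. With $\mat{A}=[\mat{A}_1\ \mat{A}_2]$, the problem is to minimize $f(\vct{\alpha})=\|\mat{A}\vct{\alpha}\|_2^2$ over $\Delta_n$. Let $\OPT$ be the minimum.

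A set $\mathcal{S}$ of columns of $\mat{A}$ is \emph{accurate} if some $\vct{\alpha}\in\Delta_n$ that uses only these columns has $f(\vct{\alpha})<\OPT+\epsilon$. A deterministic algorithm exchanges a string of bits, the \emph{transcript}, in any number of rounds. The output of each node is a function of its own input and the transcript. The algorithm is \emph{correct} if on every input at least one node outputs an accurate set of atoms.

Assumption~1 of \citet{Bellet2015} says that a $t$-dimensional subspace contains $\Theta(\kappa^{t-1})$ representable vectors of near-unit length. Their subspaces are defined through near-orthogonality: as in the proof of their Claim~2, once $j-1$ columns of a node are chosen, the next one ranges over a subspace of dimension $d/2-j+1$. We use only the lower estimate for these subspaces.

\begin{assumption}
\label{ass:ext}
There are constants $\kappa>1$ and $c>0$ such that, for $1\leq j\leq d/2$, every near-orthonormal sequence of $j-1$ vectors supported on one half of the coordinates has at least $c\kappa^{d/2-j}$ \emph{extensions}, that is, vectors supported on the same half that can be appended to it so that it stays near-orthonormal.
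\end{assumption}

\subsection{Analysis}

\begin{claim}
\label{cla:omit}
An accurate set omits fewer than $n/6$ columns of $\mat{A}$.
\end{claim}
\begin{proof}
The entries of $\mat{A}^\top\mat{A}-\mat{I}$ lie in $[-\delta,\delta]$, so $f(\vct{\alpha})$ is within $\delta$ of $\|\vct{\alpha}\|_2^2$ on $\Delta_n$. Uniform weights have $\|\vct{\alpha}\|_2^2=1/n$, while weights on $\mathcal{S}$ have $\|\vct{\alpha}\|_2^2\geq1/|\mathcal{S}|$ by Cauchy-Schwarz. If $\mathcal{S}$ is accurate, then
\[
\frac{1}{|\mathcal{S}|}<\frac1n+\epsilon+2\delta\leq\frac1n+\frac{6\epsilon}{5}=\frac{6}{5n}.\qedhere
\]
\end{proof}

\begin{thm}
\label{thm:lower}
Under Assumption~\ref{ass:ext}, if a correct deterministic algorithm exchanges at most $L$ bits on every input, then
\begin{equation}
\label{eq:lower}
L\ \geq\ \frac{d}{288\,\epsilon}\log\kappa-\frac n4\log(n+1)+\frac{n}{12}\log c-2.
\end{equation}
In particular, $L=\Omega(\frac d\epsilon\log\kappa-d\log d)$, which for $d=n$ is Theorem~3 of \citet{Bellet2015}.
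\end{thm}
\begin{proof}
Let $m=n/4$ and $q=\lceil c\kappa^{d/4}\rceil$. Give each node a word in $[q]^m$. A node with word $\vct{x}$ builds its matrix from left to right: column $j$ is the $x_j^{\text{th}}$ extension of the preceding columns if $j\leq m$, and the first extension if $j>m$. These extensions exist by Assumption~\ref{ass:ext}, since $m\leq d/4$.

Run the algorithm. Let $v_p$ be a node that outputs an accurate set $\mathcal{S}$, and let $\vct{x}$ be the word of the \emph{other} node. Record:
\begin{enumerate}[label=(\roman*),noitemsep]
\item the index $p$, the word of $v_p$, and the transcript;
\item for each $j\leq m$, the position in $\mathcal{S}$ of column $j$ of the other node, or $0$ if that column is omitted;
\item the letters $x_j$ of the columns marked $0$, in order, padded with ones to length $\lfloor n/6\rfloor$.
\end{enumerate}
The letters in (iii) fit by Claim~\ref{cla:omit}.

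The record determines both words. Indeed, (i) gives the word of $v_p$ and its output $\mathcal{S}$, and we read $\vct{x}$ from left to right. Once the first $j-1$ columns of the other node are known, so is the list of their extensions. Column $j$ and the letter $x_j$ then determine each other, and either (ii) supplies the column or (iii) supplies the letter.

Hence there are at least as many possible records as pairs of words:
\begin{equation}
\label{eq:count}
q^{2m}\ \leq\ \underbrace{2\cdot q^m\cdot2^{L+1}}_{\text{(i)}}\cdot\underbrace{(n+1)^m}_{\text{(ii)}}\cdot\underbrace{q^{n/6}}_{\text{(iii)}}.
\end{equation}
That is, $L\geq\frac{n}{12}\log q-\frac n4\log(n+1)-2$, which gives \eqref{eq:lower}. Since $n\leq d$, the terms of \eqref{eq:lower} after the first are $O(n\log d)=o(d/\epsilon)$, and the last assertion follows.
\end{proof}

\subsection{Remarks}

The hard problem has bounded curvature, since $2\|\mat{A}(\vct{s}-\vct{\alpha})\|_2^2\leq4+8\delta<5$ on $\Delta_n$. The factor $1/\epsilon$ thus has the same meaning in Theorems~\ref{thm:dfw} and~\ref{thm:lower}.

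Appendix~\ref{app:ext} transfers the bound to $\ell_1$-constrained least squares, to randomized algorithms and to larger networks. It also verifies Assumption~\ref{ass:ext} for fixed-point numbers. None of this is needed for Theorem~\ref{thm:lower}.

\section{Related Work}
\label{sec:related}

\subsection{Communication Lower Bounds}

The closest work is that of \citet{Bellet2015}, which contains the only earlier proof of the theorem that we know of. The hard problem, the precision model and the plan of combining a sparsity bound with a pigeonhole argument are theirs. They also choose columns one after another, in order to estimate the number of near-orthonormal $t$-sets in dimension $r$ as $\mathcal{N}_r(t)=\Theta(\kappa^{(2r-t-1)t/2}/t!)$. They then bound the number of outputs from below by $\mathcal{N}_{d/2}(d/2)/\mathcal{N}_{d/2}(d/4)$, and the denominator requires the upper estimate in their assumption. Our inputs are indexed by words over one fixed alphabet. An omitted column therefore costs at most one letter, however many extensions it really had, and the numbers $\mathcal{N}_r(t)$ never arise.

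\citet{Boutsidis2016} prove a bound of a similar form for distributed column subset selection. They round random orthonormal matrices and show that two of them are very unlikely to share many columns, which yields a large family of inputs that the output identifies. We need no such family, because the record supplies what the output leaves open.

\subsection{Encoding Arguments}

Proving a bound by exhibiting an impossibly short code is a standard method, surveyed by \citet{Morin2017}. It is applied to communication problems by \citet{Buhrman2000} and \citet{Chen2023}, among others. The pattern of our decoder, which rebuilds an object in order, taking some entries from an algorithm and the others from a stored list, is familiar from \citet{Gennaro2000}. Our contribution is its use for problem \eqref{eq:problem}.

\subsection{Frank-Wolfe and Sparsity}

The inequality behind Claim~\ref{cla:omit} is the sparsity bound of \citet{Clarkson2010} and \citet{Jaggi2013}, and the claim itself is Claim~1 of \citet{Bellet2015} with $1/6$ in place of $1/4$. The convergence rate in Appendix~\ref{app:dfw} is due to \citet{Jaggi2013}. The weights used there appear in \citet{Freund2016}, who obtain a better constant.

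\section{Conclusion}
\label{sec:conclu}

We derived the $\Omega(d/\epsilon)$ communication lower bound for distributed sparse learning from the Cauchy-Schwarz inequality and one injective encoding. The only property of the number format that matters is that each new atom can be chosen in many ways.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:dfw}}
\label{app:dfw}

By induction, at the start of round $k$ every node knows $\vct{\alpha}^{(k)}$ and the at most $k$ atoms in its support. It can therefore form $\mat{A}\vct{\alpha}^{(k)}$, compute $\nabla f(\vct{\alpha}^{(k)})_j=\vct{a}_j^\top\nabla g(\mat{A}\vct{\alpha}^{(k)})$ for its own atoms, and perform step~3 once the new atom arrives. A round broadcasts $2N+d+1$ numbers.

Let $h_k=f(\vct{\alpha}^{(k)})-\min_{\mathcal{D}}f$. Since $\vct{s}^{(k)}$ minimizes $\innerp{\cdot,\nabla f(\vct{\alpha}^{(k)})}$ over $\mathcal{D}$, convexity gives $0\leq h_k\leq G_k$, so the final iterate is $\epsilon$-approximate. To bound the number of rounds, let the iteration run without stopping. For either choice of step, \eqref{eq:curv} gives
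\[
h_{k+1}\leq h_k-\frac{2G_k}{k+2}+\frac{2C_f}{(k+2)^2}.
\]
Multiply by $(k+1)(k+2)$ and sum over $0\leq k<K$:
\[
K(K+1)h_K+2\sum_{k=0}^{K-1}(k+1)(G_k-h_k)\leq2C_fK\qquad(K\geq1).
\]
Both terms on the left are nonnegative. The first shows that $(k+1)h_k\leq2C_f$ for all $k\geq1$, and the second then shows that $\sum_{k=1}^{K-1}(k+1)G_k\leq3C_fK$. For $K\geq2$ the weights in this sum total at least $K^2/2$, so $G_k\leq6C_f/K$ for some $k<K$. Thus dFW stops within $\max\{2,\lceil6C_f/\epsilon\rceil\}$ rounds. \qed

\section{Extensions of the Lower Bound}
\label{app:ext}

\subsection{Problems with $\ell_1$ Constraint}

Append a coordinate equal to 1 to every atom, and consider least squares with target $(0,\dots,0,2)$ over $\|\vct{\alpha}\|_1\leq1$. The objective is $\|\mat{A}\vct{\alpha}\|_2^2+(2-\sigma)^2$, where $\sigma=\sum_j\alpha_j\in[-1,1]$. If $\vct{\alpha}$ has at most $s\geq1$ nonzero entries, the objective is at least
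\[
\sigma^2/s+(2-\sigma)^2-\delta\ \geq\ 1+1/s-\delta,
\]
because the left side is nonincreasing in $\sigma\in[-1,1]$. Uniform weights give at most $1+1/n+\delta$. So Claim~\ref{cla:omit} holds for this problem, and the proof of Theorem~\ref{thm:lower} applies unchanged.

\subsection{Randomized Algorithms}

Suppose that an algorithm always exchanges at most $L$ bits and is correct on each input with probability at least $\theta>0$. Some setting of its random bits is correct for at least a fraction $\theta$ of the pairs of words. Encoding only these pairs replaces the left side of \eqref{eq:count} by $\theta q^{2m}$, which lowers \eqref{eq:lower} by $\log(1/\theta)$.

\subsection{Larger Number of Nodes}

As \citet{Bellet2015} note, the bound grows with the diameter $D$ of the network. We use the model in which the next action of a node (sending a bit to a named neighbor, waiting for a bit from a named neighbor, or halting) is determined by its input and the bits it has received, and all nodes eventually halt.

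Place $\mat{A}_1$ and $\mat{A}_2$ on nodes $v_1$ and $v_2$ at distance $D$. For $i\in[D]$, the edges joining the nodes at distance $i-1$ from $v_1$ to those at distance $i$ form a cut between $v_1$ and $v_2$, and these cuts are disjoint. By averaging and Markov's inequality, one cut carries at most $2L/D$ bits for at least half of the pairs of words. Encode these pairs, with $p$ naming a side of this cut on which an accurate set is output. That side can be replayed, under a fixed schedule, from its word and the bits that enter it, written in the order in which the replay reads them. Using this string as the transcript shows that $2L/D+1$ is at least the right side of \eqref{eq:lower}.

\subsection{Fixed-Point Numbers}

\begin{claim}
Let the representable numbers be the multiples of $2^{-b}$ in $[-1,1]$, where $\rho:=2^{-b}\sqrt d\leq\delta/2$. Then the estimate in Assumption~\ref{ass:ext} holds with $c=1$ and $\kappa=1/\rho$.
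\end{claim}
\begin{proof}
Let $t=d/2-j$. The real vectors supported on the given half and exactly orthogonal to the $j-1$ given vectors contain a subspace of dimension $t+1$, which we identify isometrically with $\mathbb{R}^{t+1}$. A maximal $\rho$-separated subset of the unit ball of $\mathbb{R}^t$ has at least $\rho^{-t}$ points, since the balls of radius $\rho$ around them cover the unit ball. The map $\vct{z}\mapsto(\vct{z},(1-\|\vct{z}\|_2^2)^{1/2})$ takes them to $\rho$-separated unit vectors of the subspace.

Round these vectors coordinatewise in $\mathbb{R}^d$. Each moves by less than $\rho/2$, so they stay distinct. Their squared lengths are within $\rho+\rho^2/4\leq\delta$ of 1. Their inner products with the given vectors, which have length at most 2, are at most $\rho\leq\delta$ in absolute value.
\end{proof}

The proof of \eqref{eq:lower} allows $\kappa$ to depend on $d$. Here $\kappa\geq2/\delta\geq d+1$, so $\log\kappa\geq\log(n+1)$, and $\log\kappa\geq b/2$ because $2^b=\kappa\sqrt d\leq\kappa^2$. For $d\geq24$ we obtain, with no assumption,
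\[
L\ \geq\ \frac{n(d-12)}{48}\log\kappa-2\ =\ \Omega(bd/\epsilon).
\]
Up to a constant factor, this is the cost of sending $1/\epsilon$ atoms at full precision.

\end{appendices}

\end{document}
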